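# THE EXTRAGRADIENT METHOD FOR MIXED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS WITHOUT 2-MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient method with two resolvent steps for a solvable mixed equilibrium problem with a monotone $L$-Lipschitz mapping in a real Hilbert space. Its existing convergence theory requires a 2-monotone bifunction. For a merely monotone bifunction, we prove weak convergence whenever the step sizes satisfy $\sum r_n^2=\infty$ and $\sum r_n^4<\infty$. For nonincreasing steps in $(0,1/L]$, these conditions are also necessary for convergence on all such problems. The best worst-case residual attainable with $N$ steps in $(0,1/L]$ has exact order $N^{-1/4}$. For angle-bounded bifunctions, constant steps below an explicit bound give the rate $N^{-1/2}$. This bound is $1/L$ in the 2-monotone case and is asymptotically sharp within a factor of two. Under suitable conditions, we also prove weak convergence of a half-space version, and strong convergence of an anchored version to the nearest solution that is fixed by a given nonexpansive mapping, when such a solution exists.

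**Keywords.** Mixed equilibrium problem; Fixed point problem; Subgradient extragradient method; 2-monotone bifunction; Angle-bounded bifunction.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40, 65K15.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $F,\phi$ and a mapping $A$, the *mixed equilibrium problem* (MEP) asks for $x\in C$ such that

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{Sol}$ for its solution set. The bifunctions enter only through

$$G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x).$$

The case $A=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [2], and the case $G=0$ is a variational inequality. We also consider the *fixed point problem* $x=Sx$ for a nonexpansive mapping $S$, and we put $\Gamma=\mathrm{Sol}\cap\mathrm{Fix}(S)$.

For variational inequalities with a monotone $L$-Lipschitz mapping, Korpelevich [12] proposed in 1976 the extragradient method

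$$y^n=P_C(x^n-rAx^n),\qquad x^{n+1}=P_C(x^n-rAy^n).$$

Nadezhkina and Takahashi [14] combined it with a fixed point step. Censor, Gibali and Reich [7] replaced $C$ in the second projection by a half-space.

In 2019, Farid [9] carried the latter method over to (1.1) in the form

$$y^n=T_{r_n}(x^n-r_nAx^n),\qquad x^{n+1}=T_{r_n,Q_n}(x^n-r_nAy^n),\tag{1.2}$$

where $T_r$ and $T_{r,Q}$ are the resolvents of $G$ on $C$ and on $Q$. Theorems 3.2 and 3.3 of [9] assert weak convergence for $r_n<1/L$, without and with a fixed point step. (The half-space $Q_n$ used there needs a correction; see Remark 3.1.) They assume that $F$ is 2-monotone and $\phi$ is generalized skew-symmetric. These assumptions make $G$ *2-monotone*:

$$G(x,y)+G(y,z)+G(z,x)\le0\quad\text{for all }x,y,z.\tag{1.3}$$

The same restriction appears in later work on this iteration. Cai, Oikonomou and Zheng [5] proved a last-iterate residual bound $O(N^{-1/2})$ for variational inequalities. Tran-Dinh [17] extended it to two resolvents of a 3-cyclically monotone operator, which is the operator form of (1.3). Obstacles to passing to arbitrary maximal monotone operators are discussed in [19].

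We determine what happens to (1.2) when (1.3) is removed. For $Q_n=C$, our results are as follows.

1. If $G$ is merely monotone, the method converges weakly provided that $\sum r_n^2=\infty$ and $\sum r_n^4<\infty$. For nonincreasing steps in $(0,1/L]$, these conditions are necessary and sufficient for convergence on all solvable monotone problems in Hilbert spaces (Theorems 3.2 and 3.4, Corollary 3.1).
2. On this class, the best worst-case residual after $N$ steps in $(0,1/L]$ has order $N^{-1/4}$, even if the steps are chosen adaptively (Theorem 3.5).
3. Between (1.3) and monotonicity lie the $\kappa$-angle-bounded bifunctions, with (1.3) corresponding to $\kappa=0$. For them, weak convergence and the rate $N^{-1/2}$ hold for constant steps with $rL<\sqrt{1+2\kappa}/(1+\kappa)$. As $\kappa\to\infty$, this bound is sharp within a factor of two (Theorems 3.2, 3.5 and 3.6).
4. If $\Gamma\ne\emptyset$, an anchored version with suitable parameters converges strongly to $P_\Gamma x^0$ for every monotone $G$ (Theorem 3.3).

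The convergence theorems also cover the corrected half-spaces, under the additional assumptions stated there.

These results concern the iteration (1.2). Different iterations, such as those of Tseng [18] and of [6], handle monotone problems with constant steps and have better complexity bounds. The condition $\sum r_n^2=\infty$ goes back to the work of Brézis and Lions [4] on the proximal point method.

Section 2 contains the assumptions and auxiliary facts. Section 3 contains the algorithms, the convergence theorems and the examples showing sharpness. Section 4 concludes.

## 2. PRELIMINARIES

We denote weak convergence by $\rightharpoonup$, the metric projection onto $C$ by $P_C$, and the normal cone by $N_C$. Complex Hilbert spaces are regarded as real ones. Let $E\supseteq C$ be the set on which the data are given, so that $G:E\times E\to\mathbb R$ and $A:E\to H$.

**Condition 2.1.**

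(1) Either $E=C$, or $E=H$ and $G(x,\cdot)$ is convex and continuous for each $x$.

(2) $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for all $x,y\in E$.

(3) $A$ is monotone and $L$-Lipschitz on $E$, where $L>0$.

(4) For all $r>0$, $z\in H$ and closed convex $Q$ with $C\subseteq Q\subseteq E$, there is $p\in Q$ such that
$$rG(p,w)\ge\langle z-p,w-p\rangle,\quad\forall w\in Q.\tag{2.1}$$

(5) $\mathrm{Sol}\ne\emptyset$.

By (2), the point $p$ is unique. We denote it by $T_{r,Q}z$ and put $T_r=T_{r,C}$. Item (4) follows from (2) if $G$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second [2, 8].

**Definition 2.1.** For $0\le\kappa<\infty$, we call $G$ *$\kappa$-angle-bounded* if

$$(1+\kappa)G(x,y)+\kappa G(y,x)+G(y,z)+G(z,x)\le0,\quad\forall x,y,z\in E.\tag{2.2}$$

Every monotone $G$ is called $\infty$-angle-bounded. We put

$$\sigma_\kappa=\frac{\sqrt{1+2\kappa}}{1+\kappa},\qquad\sigma_\infty=0.$$

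For $\kappa=0$, (2.2) is (1.3) and $\sigma_0=1$. For $G(x,y)=\langle Bx,y-x\rangle$, it is the angle-boundedness condition of Brézis and Browder [3]:
$$\langle By-Bz,z-x\rangle\le(1+\kappa)\langle Bx-By,x-y\rangle.$$

**Remark 2.1.** Let $B$ be a bounded monotone linear operator with skew part $K$, and write $|w|_B^2=\langle Bw,w\rangle$. Then $G(x,y)=\langle Bx,y-x\rangle$ is $\kappa$-angle-bounded on $H$ if and only if

$$|\langle Kw,z\rangle|\le\sqrt{3+4\kappa}\,|w|_B|z|_B,\quad\forall w,z\in H.\tag{2.3}$$

Indeed, the left side of (2.2) is translation invariant, and for $x=-w$, $y=w$ it equals $2\langle Kw,z\rangle-(3+4\kappa)|w|_B^2-|z|_B^2$. For example, a plane rotation through an angle in $(\pi/3,\pi/2)$ gives a finite $\kappa$ but violates (1.3).

For $x\in C$, define

$$Mx=\{v\in H: G(x,w)+\langle Ax-v,w-x\rangle\ge0,\ \forall w\in C\},\qquad\operatorname{res}(x)=\inf_{v\in Mx}\|v\|,$$

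and put $Mx=\emptyset$ outside $C$. Thus $\mathrm{Sol}=M^{-1}(0)$.

**Lemma 2.1.** *Assume Condition 2.1.*

(i) *$M$ is maximal monotone. In particular, $\mathrm{Sol}$ is closed and convex, and $p^n\rightharpoonup p$ together with $\operatorname{res}(p^n)\to0$ implies $p\in\mathrm{Sol}$.*

(ii) *For each $u\in\mathrm{Sol}$ there is $\ell_u\ge0$, with $\ell_u=0$ if $E=C$, such that*
$$G(u,w)+\langle Au,w-u\rangle\ge-L\ell_u\operatorname{dist}(w,C),\quad\forall w\in E.$$

*Proof.* (i) Adding the defining inequalities at two points shows that $M$ is monotone. If $rL<1$ and $z\in H$, then $p\mapsto T_r(z-rAp)$ is a contraction of $C$, because $T_r$ is nonexpansive by (2.1) and monotonicity. Its fixed point satisfies $z\in p+rMp$. Minty's theorem gives maximality. The other assertions hold for every maximal monotone operator [1].

(ii) Only $E=H$ needs proof. The continuous convex function $G(u,\cdot)+\langle Au,\cdot-u\rangle$ attains its minimum over $C$, which is $0$, at $u$. It therefore has a subgradient $\eta\in-N_C(u)$ at $u$. Its value at $w$ is at least $\langle\eta,w-u\rangle\ge\langle\eta,w-P_Cw\rangle$. Take $\ell_u=\|\eta\|/L$. □

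The next two lemmas are standard.

**Lemma 2.2.** [1, 20] *Let $a_n,b_n,\varepsilon_n\ge0$.*

(i) *If $a_{n+1}\le a_n-b_n+\varepsilon_n(1+a_n)$ and $\sum\varepsilon_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

(ii) *If $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\beta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup\beta_n\le0$, then $a_n\to0$.*

**Lemma 2.3.** [1]

(i) (Opial) *Let $\emptyset\ne Z\subseteq H$. If $\{\|x^n-u\|\}$ converges for each $u\in Z$ and all weak cluster points of $\{x^n\}$ lie in $Z$, then $\{x^n\}$ converges weakly to a point of $Z$.*

(ii) (Browder) *If $S:E\to E$ is nonexpansive, $x^n\in E$, $x^n\rightharpoonup p$ and $x^n-Sx^n\to0$, then $Sp=p$.*

## 3. MAIN RESULTS

**Algorithm 3.1.**

**Initialization:** Take $x^0\in E$ and step sizes $r_n>0$.

**Step 1.** Compute $y^n=T_{r_n}(x^n-r_nAx^n)$.

**Step 2.** Select a closed convex set $Q_n$ such that
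$$C\subseteq Q_n\subseteq E,\qquad y^n=T_{r_n,Q_n}(x^n-r_nAx^n),$$
and compute $t^n=T_{r_n,Q_n}(x^n-r_nAy^n)$.

**Step 3.** Put $x^{n+1}=t^n$, increase $n$ by one and return to Step 1.

**Remark 3.1.** The choice $Q_n=C$ is always allowed, and it is the only choice if $E=C$. If $E=H$, the optimality condition in (2.1) provides $\xi^n\in\partial G(y^n,\cdot)(y^n)$ with $x^n-r_nAx^n-y^n-r_n\xi^n\in N_C(y^n)$. By the subgradient inequality, one may take

$$Q_n=\{w\in H:\langle x^n-r_nAx^n-y^n-r_n\xi^n,\,w-y^n\rangle\le0\}.$$

For $G=0$ this is the half-space of [7]. A similar use of a subgradient occurs in [11].

The term $r_n\xi^n$ is absent in [9], and the half-space may then miss $\mathrm{Sol}$. For example, take $C=H=\mathbb C$, $G(x,y)=\operatorname{Re}(x-y)$, $Ax=ix+1$ and $x^0=1$. Then $\mathrm{Sol}=\{0\}$ and $y^0=1-ir_0$. The half-space of [9] is $\{\operatorname{Re}w\ge1\}$, and it gives $x^1=y^0$, so that $|x^1|>|x^0|$.

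We begin with estimates for one iteration. For $\kappa=0$, inequality (3.1) is the estimate on which [9] is based, and the decrease of the residual in (3.3) is known from [5, 17].

**Theorem 3.1.** *Assume Condition 2.1, let $G$ be $\kappa$-angle-bounded with $\kappa\in[0,\infty]$, and let $u\in\mathrm{Sol}$. Let $y,t$ be obtained from $x\in E$ by Steps 1 and 2 with step size $r$.*

(i) *We have $\|t-y\|\le rL\|x-y\|$ and $(x-y)/r-Ax+Ay\in My$.*

(ii) *If $\kappa<\infty$, then*
$$\|t-u\|^2\le\|x-u\|^2-\Big(1-\frac{r^2L^2}{\sigma_\kappa^2}\Big)\|x-y\|^2.\tag{3.1}$$

(iii) *If $rL\le1/4$, then*
$$\|t-u\|^2\le\|x-u\|^2-\tfrac14\|x-y\|^2+8(rL)^4\big(\|x-u\|+\ell_u\big)^2.\tag{3.2}$$

(iv) *If $E=C$ and $rL\le1$, then*
$$\operatorname{res}(t)\le\frac3r\|x-y\|,\qquad\operatorname{res}(t)^2\le\operatorname{res}(x)^2+\Big(L^2-\frac{\sigma_\kappa^2}{r^2}\Big)\|t-y\|^2.\tag{3.3}$$

*Proof.* Let $Q$ be the set in Step 2, and put
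$$d=x-y,\quad g=t-y,\quad e=r(Ax-Ay),\quad b_1=x-rAx-y,\quad b_2=x-rAy-t.$$
Then $\|e\|\le rL\|d\|$, $b_1-b_2=g-e$ and $b_1+rAy=d-e$. By (2.1),
$$rG(y,w)\ge\langle b_1,w-y\rangle,\qquad rG(t,w)\ge\langle b_2,w-t\rangle,\quad\forall w\in Q.\tag{3.4}$$
We shall also use the identity
$$\|t-u\|^2=\|x-u\|^2-\|d-g\|^2+2\langle x-t,u-t\rangle.\tag{3.5}$$

(i) Monotonicity and (3.4) give $0\ge rG(y,t)+rG(t,y)\ge\langle g-e,g\rangle$. Hence $\|g\|\le\|e\|$. The first inequality in (3.4) gives $b_1/r+Ay\in My$.

(ii) Since $u\in\mathrm{Sol}$, $y\in C$ and $A$ is monotone, we have $G(u,y)\ge\langle Ay,u-y\rangle$. Apply (2.2) to $(y,t,u)$ and use (3.4):
$$\begin{aligned}0&\ge(1+\kappa)\langle b_1,g\rangle-\kappa\langle b_2,g\rangle+\langle b_2,u-t\rangle+r\langle Ay,u-y\rangle\\&=\kappa\langle g-e,g\rangle+\langle d-e,g\rangle+\langle x-t,u-t\rangle.\end{aligned}$$
Substitution in (3.5) gives
$$\begin{aligned}\|t-u\|^2-\|x-u\|^2&\le-\|d\|^2-(1+2\kappa)\|g\|^2+2(1+\kappa)\langle e,g\rangle\\&\le-\|d\|^2+\sigma_\kappa^{-2}\|e\|^2,\end{aligned}$$
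and (3.1) follows.

(iii) By Lemma 2.1(ii),
$$G(t,u)\le-G(u,t)\le\langle Au,t-u\rangle+L\ell_u\|g\|.$$
Using (3.4), the inequality $\langle Au-Ay,y-u\rangle\le0$ and (i), we obtain
$$\begin{aligned}\langle x-t,u-t\rangle&\le r\langle Au-Ay,t-u\rangle+rL\ell_u\|g\|\\&\le rL(\|y-u\|+\ell_u)\|g\|\\&\le(rL)^2(\|x-u\|+\ell_u+\|d\|)\|d\|.\end{aligned}$$
By Young's inequality and $rL\le1/4$, twice the last expression is at most
$$8(rL)^4(\|x-u\|+\ell_u)^2+\tfrac14\|d\|^2.$$
Since $\|d-g\|^2\ge\frac9{16}\|d\|^2$, identity (3.5) gives (3.2).

(iv) Put $s=x-t=d-g$. The vector $w^+=b_2+rAt=s+r(At-Ay)$ belongs to $rMt$, and $\|w^+\|\le3\|d\|$. This proves the first inequality.

For the second, we may suppose $Mx\ne\emptyset$. Take $w\in rMx$ and put $b_0=w-rAx$. Then $rG(x,z)\ge\langle b_0,z-x\rangle$ for $z\in C$, and $b_0-b_1=w-d$. If $\kappa<\infty$, inequality (2.2) for $(t,x,y)$ yields
$$(1+\kappa)\langle b_2-b_0,s\rangle\le\langle w-d,g\rangle.$$
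With $\beta=\kappa/(1+\kappa)$, the monotonicity of $A$ now gives
$$\langle w^+-w,s\rangle\le(1-\beta)\langle w-d,g\rangle.$$
If $\kappa=\infty$, this holds with $\beta=1$ because $M$ is monotone. In both cases $1-\beta^2=\sigma_\kappa^2$, and
$$\begin{aligned}\|w^+\|^2-\|w\|^2&=\|w^+-s\|^2-\|w-s\|^2+2\langle w^+-w,s\rangle\\&\le r^2L^2\|g\|^2-\|w-d+g\|^2+2(1-\beta)\langle w-d,g\rangle\\&=(r^2L^2-\sigma_\kappa^2)\|g\|^2-\|w-d+\beta g\|^2.\end{aligned}$$
Divide by $r^2$ and take the infimum over $w$. □

**Theorem 3.2.** *Assume Condition 2.1, $\sum r_n^2=\infty$, and one of the following:*

(a) *$G$ is $\kappa$-angle-bounded with $\kappa<\infty$, and $\sup_n r_nL<\sigma_\kappa$;*

(b) *$\sum r_n^4<\infty$.*

*If $E\ne C$, assume also that $\sup_n r_n/r_{n+1}<\infty$. Then the sequences $\{x^n\}$ and $\{y^n\}$ of Algorithm 3.1 converge weakly to one point $u^*\in\mathrm{Sol}$. If* (a) *holds or $E=C$, then $P_{\mathrm{Sol}}x^n\to u^*$ strongly.*

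*Proof.* Put $d^n=x^n-y^n$ and fix $u\in\mathrm{Sol}$. If (a) holds, or if $r_n\to0$, then for all large $n$ we have $r_nL\le1$ and, by Theorem 3.1,
$$\|t^n-u\|^2\le\|x^n-u\|^2-c\|d^n\|^2+\varepsilon_n(1+\|x^n-u\|^2).\tag{3.6}$$
Here $c>0$, with $\varepsilon_n=0$ under (a) and $\varepsilon_n=O(r_n^4)$ otherwise. By Lemma 2.2(i), $\{\|x^n-u\|\}$ converges and $\sum\|d^n\|^2<\infty$.

We next show that the residual tends to zero along the whole sequence. If $E=C$, put $\rho_n=\operatorname{res}(x^{n+1})$. By (3.3) and Theorem 3.1(i), for large $n$,
$$\rho_{n+1}^2\le\rho_n^2+L^2\|d^{n+1}\|^2.$$

If $E\ne C$, put $v^n=d^n/r_n-Ax^n+Ay^n\in My^n$ and $\rho_n=\|v^n\|$. Then $y^{n+1}-y^n=-r_{n+1}(v^{n+1}-f^n)$, where
$$f^n=\frac{t^n-y^n}{r_{n+1}}-Ax^{n+1}+Ay^{n+1},\qquad\|f^n\|\le L\frac{r_n}{r_{n+1}}\|d^n\|+L\|d^{n+1}\|.$$
The monotonicity of $M$ gives $\langle v^{n+1}-v^n,v^{n+1}-f^n\rangle\le0$. Hence
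$$\rho_{n+1}^2-\rho_n^2\le2\langle v^{n+1}-v^n,f^n\rangle-\|v^{n+1}-v^n\|^2\le\|f^n\|^2.$$

In both cases the increases of $\rho_n^2$ are summable, so $\{\rho_n\}$ converges. Also $r_n\rho_n\le3\|d^n\|$ for large $n$, so $\sum r_n^2\rho_n^2<\infty$. Since $\sum r_n^2=\infty$, the limit is zero. By Lemma 2.1(i) and $d^n\to0$, every weak cluster point of $\{x^n\}$ lies in $\mathrm{Sol}$. Lemma 2.3(i) gives $x^n\rightharpoonup u^*\in\mathrm{Sol}$, and hence $y^n\rightharpoonup u^*$.

For the last assertion we follow [16]. If (a) holds or $E=C$, then (3.1) or (3.2) provides numbers $\pi_n\to1$ such that
$$\|x^m-u\|^2\le\pi_n\|x^n-u\|^2$$
for all large $n$, all $m\ge n$ and all $u\in\mathrm{Sol}$. Put $u^n=P_{\mathrm{Sol}}x^n$ and $\delta_n=\|x^n-u^n\|$. Then
$$\|u^m-u^n\|^2\le\|x^m-u^n\|^2-\delta_m^2\le\pi_n\delta_n^2-\delta_m^2.$$
It follows first that $\{\delta_n\}$ converges, and then that $\{u^n\}$ converges strongly to some $\bar u$. Passing to the limit in $\langle x^n-u^n,u^*-u^n\rangle\le0$ gives $\bar u=u^*$. □

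We now add a nonexpansive mapping $S:E\to E$. With $\lambda_n=0$, the following algorithm has the fixed point step of [9]. With $\lambda_n>0$, it also has the anchor of Halpern [10], which was used for the subgradient extragradient method in [13].

**Algorithm 3.2.**

**Initialization:** Take $x^0\in E$, $r_n>0$, $\lambda_n\in[0,1)$, and a sequence $\{\alpha_n\}$ in a compact subinterval of $(0,1)$.

**Step 1.** Obtain $y^n$ and $t^n$ by Steps 1 and 2 of Algorithm 3.1.

**Step 2.** Put
$$z^n=\alpha_nx^n+(1-\alpha_n)St^n,\qquad x^{n+1}=\lambda_nx^0+(1-\lambda_n)z^n.$$
Increase $n$ by one and return to Step 1.

**Theorem 3.3.** *Assume Condition 2.1 and $\Gamma\ne\emptyset$. Let $\{x^n\}$ and $\{y^n\}$ come from Algorithm 3.2, and let* (a), (b) *be as in Theorem 3.2.*

(i) *If $\lambda_n\equiv0$, $\inf r_n>0$ and* (a) *holds, then both sequences converge weakly to $u^*=\lim P_\Gamma x^n\in\Gamma$.*

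(ii) *If $\lambda_n\equiv0$, $\dim H<\infty$, $\sum r_n^2=\infty$, and* (a) *or* (b) *holds, then both sequences converge to one point of $\Gamma$.*

(iii) *Let $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\lambda_n/r_n^2\to0$. If* (a) *holds or $r_n^4/\lambda_n\to0$, then both sequences converge strongly to $P_\Gamma x^0$.*

For example, (iii) applies to every monotone $G$ with $\lambda_n=(n+2)^{-1}$ and $r_n=(n+2)^{-1/3}$.

*Proof.* In each case, (a) holds or $r_n\to0$. For (iii), this follows from $r_n^2=(r_n^4/\lambda_n)(\lambda_n/r_n^2)$. Thus (3.6) is available. Fix $u\in\Gamma$ and put
$$a_n=\|x^n-u\|^2,\qquad\theta_n=\|x^n-y^n\|^2+\|x^n-St^n\|^2.$$
Since
$$\|z^n-u\|^2\le\alpha_na_n+(1-\alpha_n)\|t^n-u\|^2-\alpha_n(1-\alpha_n)\|x^n-St^n\|^2,$$
there is $c'>0$ such that, for large $n$,
$$\|z^n-u\|^2\le a_n-c'\theta_n+\varepsilon_n(1+a_n).\tag{3.7}$$
For large $n$, Theorem 3.1(i) also gives $\operatorname{res}(y^n)\le2\sqrt{\theta_n}/r_n$ and $\|x^n-Sx^n\|\le3\sqrt{\theta_n}$. By Lemmas 2.1(i) and 2.3(ii), along any subsequence,
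$$x^n\rightharpoonup p\ \text{ and }\ \theta_n/r_n^2\to0\quad\Longrightarrow\quad p\in\Gamma.\tag{3.8}$$

In cases (i) and (ii), Lemma 2.2(i) shows that $\{a_n\}$ converges for each $u\in\Gamma$ and that $\sum\theta_n<\infty$.

In case (i), (3.8) applies to every weak cluster point. Lemma 2.3(i) and the last paragraph of the proof of Theorem 3.2, with $\Gamma$ in place of $\mathrm{Sol}$, finish the argument.

In case (ii), $\liminf\theta_n/r_n^2=0$. By (3.8), a subsequence of $\{x^n\}$ converges to some $p\in\Gamma$. Since $\{\|x^n-p\|\}$ converges, $x^n\to p$, and then $y^n\to p$.

In case (iii), take $u=P_\Gamma x^0$. We have $\lambda_n\to0$ and $\varepsilon_n=o(\lambda_n)$. For large $n$, convexity and (3.7) give
$$a_{n+1}\le(1-\lambda_n/2)a_n+\lambda_n(a_0+1).$$
Thus $\{x^n\}$ and $\{z^n\}$ are bounded. Expanding $\|x^{n+1}-u\|^2$, we find that for large $n$
$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\beta_n,\qquad\beta_n=2\langle x^0-u,z^n-u\rangle-\frac{c'\theta_n}{2\lambda_n}+o(1).\tag{3.9}$$

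We use a subsequence argument as in [15]. Suppose that $\beta_n\ge\varepsilon>0$ along a subsequence, on which we may assume $x^n\rightharpoonup p$. Along it, $\theta_n=O(\lambda_n)=o(r_n^2)$. Hence $z^n\rightharpoonup p$, and $p\in\Gamma$ by (3.8). This gives $\varepsilon\le2\langle x^0-u,p-u\rangle\le0$, a contradiction.

Therefore $\limsup\beta_n\le0$, and $a_n\to0$ by Lemma 2.2(ii). Finally, (3.9) gives $\theta_n\to0$, so $y^n\to u$. □

We turn to sharpness and introduce a family of test problems. Let $Y$ be a Hilbert space and $\Lambda\subseteq Y$ a closed convex cone. Let $K,W$ be bounded linear operators on $Y$, with $K$ skew and $W$ monotone. For $0<\ell\le L$, define
$$\begin{gathered}H=Y\times Y,\qquad E=C=Y\times\Lambda,\qquad\phi=0,\qquad F(x,y)=\langle Bx,y-x\rangle,\\A(p,q)=\ell(-q,p),\qquad B(p,q)=\ell(Kp+q,\,Wq-p).\end{gathered}\tag{3.10}$$
Condition 2.1 holds, and $0\in\mathrm{Sol}$.

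Consider one iteration, with $x=(p,q)$, $y=(p',q')$ and $t=(p^+,q^+)$. Put
$$h=\ell r,\qquad R=(I+hK)^{-1},\qquad J=(I+hW+N_\Lambda)^{-1}.$$
The two resolvent steps read
$$\begin{aligned}p'&=R(p+h(q-q')),&q'&=J(q+h(p'-p)),\\p^+&=R(p+h(q'-q^+)),&q^+&=J(q+h(p^+-p')).\end{aligned}$$
Eliminating $p'$ gives
$$\begin{aligned}q'&=J\big(q-h^2R(Kp+q'-q)\big),\\q^+&=J\big(q-h^2R(q^+-2q'+q)\big),\\p^+&=R\big(p+h(q'-q^+)\big).\end{aligned}\tag{3.11}$$

In the next proof, the cone converts slow rotations of $p$ into a drift in one fixed direction.

**Theorem 3.4.** *For each $L>0$ there is a problem in a separable Hilbert space that satisfies Condition 2.1 with $E=C$ and has the following property. For every nonincreasing sequence $\{r_n\}\subset(0,1/L]$ with $\sum r_n^4=\infty$, there is $x^0\in C$ for which Algorithm 3.1 gives $\|x^n\|\to\infty$.*

*Proof.* In (3.10), take $\ell=L/100$, $Y=\mathbb R\times\ell^2(\mathbb N_0;\mathbb C)$, $W=I$ and
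$$\Lambda=\{(a,\zeta):\|\zeta\|\le a\},\qquad K(a,\zeta)=\big(0,(i\omega_j\zeta_j)_{j\ge0}\big),\qquad\omega_j=2^{-j-3}.$$
Then $h_n=\ell r_n\le1/100$ and $J=(1+h)^{-1}P_\Lambda$. The projection $P_\Lambda$ multiplies the component $\zeta$ by a number in $[0,1]$, and
$$P_\Lambda(0,\zeta)=\tfrac12(\|\zeta\|,\zeta).\tag{3.12}$$
Write $x^n=(p^n,q^n)$ and $p^n=(a_n,\zeta^n)$. We start from $q^0=0$ and $a_0=0$, and choose $\zeta^0$ at the end.

*Step 1: estimates for $q$.* Let $|\cdot|$ be either the norm of $Y$ or one of the seminorms $|(a,\zeta)|=|\zeta_j|$. Neither $R$ nor $P_\Lambda$ increases $|\cdot|$. The first two equations of (3.11) therefore give
$$\begin{aligned}(1+h-h^2)|q'|&\le(1+h^2)|q|+h^2|Kp|,\\(1+h-h^2)|q^+|&\le(1+h^2)|q|+2h^2|q'|.\end{aligned}$$
As $h\le1/100$, it follows that
$$|q'|\le|q|+h^2|Kp|,\qquad|q^+|\le(1-h/2)|q|+2h^4|Kp|.\tag{3.13}$$
Put $V_n=\sum_{k\le n}h_k^3|Kp^k|$, and write $q'_k$ for $q'$ in iteration $k$. Summing the second inequality gives $\sum_{k\le n}h_k|q^k|\le4\sum_{k\le n}h_k^4|Kp^k|$. Together with (3.13), this yields
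$$\sum_{k\le n}h_k|q^k|\le0.04V_n,\qquad\sum_{k\le n}h_k|q^{k+1}|\le0.05V_n,\qquad\sum_{k\le n}h_k|q'_k|\le1.04V_n.\tag{3.14}$$

*Step 2: the drift.* Here $|\cdot|$ is the norm. The vector $RKp$ has first coordinate zero, and $|RKp|\ge|Kp|/(1+h)$. By (3.11)–(3.13) and the nonexpansiveness of $P_\Lambda$, the first coordinate of $q'$ is at least
$$\frac1{1+h}\Big(\frac{h^2|Kp|}{2(1+h)}-(1+2h^2)|q|-h^4|Kp|\Big)\ge0.48h^2|Kp|-|q|.$$
The operator $R$ preserves the first coordinate. Hence the last equation of (3.11) gives
$$a_{k+1}-a_k\ge0.48h_k^3|Kp^k|-h_k|q^k|-h_k|q^{k+1}|.$$
By (3.14),
$$a_{n+1}\ge\frac13\sum_{k\le n}h_k^3\|Kp^k\|.\tag{3.15}$$

*Step 3: slow rotations persist.* Put
$$s_n=\sum_{k\le n}h_k^2,\qquad c_n=\sum_{k\le n}h_k^3,\qquad m_n=\sqrt{s_n}+c_n.$$
Then $m_n$ increases to infinity. Let $|\cdot|$ now be the $j$-th seminorm. The last equation of (3.11) gives
$$\big||\zeta_j^{k+1}|-|\zeta_j^k|\big|\le\tfrac12h_k^2\omega_j^2|\zeta_j^k|+h_k\big(|q'_k|+|q^{k+1}|\big).$$
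If $m_n\le2^j$, then $\omega_jm_n\le1/8$, and (3.14) implies
$$\big||\zeta_j^{n+1}|-|\zeta_j^0|\big|\le\big(\tfrac12\omega_j^2s_n+2\omega_jc_n\big)\max_{k\le n}|\zeta_j^k|\le\tfrac14\max_{k\le n}|\zeta_j^k|.$$
By induction,
$$\tfrac12|\zeta_j^0|\le|\zeta_j^n|\le\tfrac32|\zeta_j^0|\quad\text{whenever }m_n\le2^j.\tag{3.16}$$

*Step 4: the starting point.* Partition the indices into the finite sets $I_0=\{n:m_n\le1\}$ and $I_j=\{n:2^{j-1}<m_n\le2^j\}$, $j\ge1$. Put
$$\gamma_j=2^{-j}\sum_{n\in I_j}h_n^3.$$

We claim that $\gamma\notin\ell^2$. Otherwise the convolution $\gamma'_j=\sum_{k\le j}2^{k-j}\gamma_k$ also belongs to $\ell^2$. For $n\in I_j$ we have $c_n\le2^j\gamma'_j$, and hence $\sqrt{s_n}\ge2^{j-2}$ if $j$ is large. Since $\{h_n\}$ is nonincreasing,
$$h_n\le c_n/s_n\le16\cdot2^{-j}\gamma'_j.$$
Thus $\sum_{n\in I_j}h_n^4\le16\gamma_j\gamma'_j$ for large $j$. This contradicts $\sum r_n^4=\infty$ and proves the claim.

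We can therefore choose $\zeta^0\in\ell^2$ with $\sum_j\gamma_j|\zeta_j^0|=\infty$. By (3.16),
$$\sum_nh_n^3\|Kp^n\|\ge\sum_j\sum_{n\in I_j}h_n^3\omega_j|\zeta_j^n|\ge\frac1{16}\sum_j\gamma_j|\zeta_j^0|=\infty.$$
Now (3.15) gives $a_n\to\infty$. □

The next theorem shows how the rate depends on angle-boundedness.

**Theorem 3.5.** *Consider Algorithm 3.1 under Condition 2.1 with $E=C$. Let $N\ge1$ and $D=\operatorname{dist}(x^0,\mathrm{Sol})$.*

(i) *If $G$ is $\kappa$-angle-bounded with $\kappa<\infty$, and $r_nL<\sigma_\kappa$ for all $n$, then*
$$\operatorname{res}(x^N)\le3D\Big(\sum_{n<N}r_n^2\big(1-r_n^2L^2/\sigma_\kappa^2\big)\Big)^{-1/2}.$$

(ii) *For every monotone $G$, the choice $r_n=1/(4LN^{1/4})$, $n<N$, gives $\operatorname{res}(x^N)\le27LDN^{-1/4}$.*

(iii) *There is an absolute constant $c>0$ with the following property. For all $N$ and $L$, there are a problem on $C=H=\mathbb R^4$ and a starting point with $D=1$ such that, for every choice of $r_0,\dots,r_{N-1}\in(0,1/L]$,*
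$$\min_{n\le N}\operatorname{res}(x^n)\ge cLN^{-1/4}.$$

*Proof.* (i) By (3.3), $r_n\operatorname{res}(x^N)\le r_n\operatorname{res}(x^{n+1})\le3\|x^n-y^n\|$ for $n<N$. Insert this into (3.1), with $u=P_{\mathrm{Sol}}x^0$, and sum.

(ii) Write $r$ for the common step size. We have $\ell_u=0$ and $8(rL)^4=1/(32N)$. With the same $u$, inequality (3.2) gives $\|x^n-u\|^2\le e^{1/32}D^2$ for $n\le N$, and then
$$\sum_{n<N}\|x^n-y^n\|^2\le5D^2.$$
Use the first part of (3.3) at an index where $\|x^n-y^n\|$ is smallest, and the second part at all later indices. With Theorem 3.1(i), this gives
$$\operatorname{res}(x^N)^2\le\frac{45D^2}{Nr^2}+5r^2L^4D^2=\Big(720+\frac5{16}\Big)\frac{L^2D^2}{\sqrt N}.$$

(iii) Let $\delta>0$ be small and put $\omega=\delta/5$. In (3.10), take
$$\ell=L,\qquad Y=\Lambda=\mathbb C,\qquad K=i\omega,\qquad W=(1-i)/\delta,\qquad x^0=(1,0).$$
Then $\mathrm{Sol}=\{0\}$ and $\operatorname{res}(p,q)\ge L\omega|p|$. We claim that, for all $h\in(0,1]$ and all sufficiently small $\delta$,
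$$|q|\le\delta^3|p|\quad\Longrightarrow\quad|q^+|\le\delta^3|p^+|\ \text{ and }\ |p^+|\ge(1-c_1\delta^4)|p|.\tag{3.17}$$
Here $c_1$, the smallness threshold for $\delta$, and the constants below are absolute.

By complex linearity we may take $p=1$. We have $R=(1+ih\omega)^{-1}$ and $J=\delta/(\delta+h-ih)$, so
$$|J|\le\frac\delta{\delta+h},\qquad h^2|J|\le\delta,\qquad\operatorname{Im}J=\frac{\delta h}{(\delta+h)^2+h^2}.$$
The first equation of (3.11) gives $q'=O(\delta^2)$. Substituting this back gives
$$q'=-i\omega h^2J+O(\delta^3),\qquad|q'|\le\delta^2/5+O(\delta^3).$$
The second equation gives $q^+=O(\delta^3)$, and hence $|q^+-2q'+q|\le\delta^2/2$. Using that equation again,
$$|q^+|\le\frac\delta{\delta+h}\Big(\delta^3+\frac{h\delta^2}2\Big)\le\Big(1-\frac h4\Big)\delta^3.$$
In the third equation, we bound $|1+h(q'-q^+)|$ below by its real part and obtain
$$|p^+|\ge\big(1-\tfrac12h^2\omega^2\big)\big(1+\omega h^3\operatorname{Im}J-c_2h\delta^3\big).\tag{3.18}$$
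The right side is at least $1-h/4$, which proves the first conclusion of (3.17).

If $h\le\delta$, the right side of (3.18) is at least $1-O(\delta^4)$. If $h\ge\delta$, then $h\operatorname{Im}J\ge\omega$, so it is at least
$$1+\frac{h^2\delta^2}{50}-c_2h\delta^3-O(\delta^4)\ge1-O(\delta^4),$$
by completing the square in $h\delta$. This proves (3.17).

Take $\delta=c_3N^{-1/4}$ with $c_3>0$ small enough. Then (3.17) gives $|p^n|\ge1/2$ for all $n\le N$, whatever the step sizes are. Hence $\operatorname{res}(x^n)\ge L\delta/10$. □

We now show that the bound $\sigma_\kappa$ has the correct order.

**Theorem 3.6.** *Let $c>2$. For every sufficiently large $\kappa$ there is a problem on $C=H=\mathbb R^4$, satisfying Condition 2.1 with a $\kappa$-angle-bounded $G$, for which Algorithm 3.1 with the constant step $r=c\sigma_\kappa/L$ has an unbounded orbit.*

*Proof.* Choose $0<\delta<1/32$ with $1/(2\sqrt\delta)<c\sqrt2$, and define $h>0$ by $\delta^{-1/2}h^{-1}+2=2\sqrt\kappa$. On $\mathbb C^2$, take $r=1$, $L=c\sigma_\kappa$, $G(x,y)=\langle Bx,y-x\rangle$ and
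$$A=\begin{pmatrix}ih^2/4&-h\\h&0\end{pmatrix},\qquad B=\begin{pmatrix}\delta h^4&h\\-h&1-2i\end{pmatrix}.$$
The matrix $A$ is skew-Hermitian. As $\kappa\to\infty$, we have $\|A\|\sim h\sim1/(2\sqrt{\delta\kappa})$ and $\sigma_\kappa\sim\sqrt{2/\kappa}$. Thus $\|A\|\le L$ for large $\kappa$.

The Hermitian part of $B$ is $B_s=\operatorname{diag}(\delta h^4,1)$, and
$$\|B_s^{-1/2}(B-B_s)B_s^{-1/2}\|\le\delta^{-1/2}h^{-1}+2=2\sqrt\kappa.$$
By (2.3), $G$ is $\kappa$-angle-bounded.

One iteration satisfies $(I+B)y=x-Ax$ and $(I+B)t=x-Ay$. Subtraction gives $(I+B-A)(t-y)=A(x-t)$. Therefore
$$(A+B)t=x-t+A(t-y)=(I+U)(x-t),$$
where
$$U=A(I+B-A)^{-1}A=-h^2\operatorname{diag}\Big(\frac{1+i}4,\,1\Big)+O(h^3).$$
Thus $x=(I+Z)t$ with $Z=(I+U)^{-1}(A+B)$. Since $A+B=\operatorname{diag}(\delta h^4+ih^2/4,\,1-2i)$, we have
$$Z_{11}=\frac{ih^2}4+\Big(\delta+\frac{i-1}{16}\Big)h^4+O(h^5),\qquad Z_{12}Z_{21}=O(h^8),\qquad Z_{22}=1-2i+O(h^2).$$
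Consequently $Z$ has an eigenvalue $\nu=Z_{11}+O(h^8)$, and for large $\kappa$
$$|1+\nu|^2=1+\Big(2\delta-\frac1{16}\Big)h^4+O(h^5)<1.$$
If $x^0$ is a corresponding eigenvector, then $x^n=(1+\nu)^{-n}x^0$ is unbounded. □

We close with two consequences.

**Corollary 3.1.** *Let $\{r_n\}\subset(0,1/L]$ be nonincreasing. Algorithm 3.1 converges weakly to a solution, for every Hilbert space, every problem satisfying Condition 2.1 with $E=C$ and every starting point, if and only if*
$$\sum_nr_n^2=\infty\qquad\text{and}\qquad\sum_nr_n^4<\infty.$$
*For $r_n=r_0(n+1)^{-s}$ with $s\ge0$, this means $1/4<s\le1/2$.*

*Proof.* By Theorems 3.2 and 3.4, only the necessity of the first condition remains. Take $C=H=\mathbb C$, $G=0$, $Ax=iLx$ and $x^0=1$. Then
$$|x^{n+1}|^2=\big(1-(r_nL)^2+(r_nL)^4\big)|x^n|^2.$$
If $\sum r_n^2<\infty$, then $|x^n|$ has a positive limit, whereas $\mathrm{Sol}=\{0\}$. □

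**Corollary 3.2.** *Assume Condition 2.1 with $E=C$. Let $S:C\to C$ be nonexpansive with $\Gamma\ne\emptyset$, and let $\sum r_n^2=\infty$ and $\sum r_n^4<\infty$. Then Algorithm 3.1, with $A+I-S$ in place of $A$, converges weakly to a point of $\Gamma$.*

*Proof.* The mapping $A+I-S$ is monotone and Lipschitz, and each $u\in\Gamma$ solves the modified problem. By Theorem 3.2, the iterates converge weakly to a point $x$ with $Sx-x\in Mx$. Since $0\in Mu$, monotonicity gives
$$0\ge\langle x-Sx,x-u\rangle\ge\tfrac12\|x-Sx\|^2.$$
Thus $Sx=x$ and $0\in Mx$. □

## 4. CONCLUSIONS

The extragradient method with two resolvents converges for merely monotone bifunctions if its step sizes satisfy $\sum r_n^2=\infty$ and $\sum r_n^4<\infty$. Among nonincreasing steps in $(0,1/L]$, no other sequence works for all problems. The best worst-case residual with steps in this interval has order $N^{-1/4}$. Angle-boundedness, which is weaker than 2-monotonicity, restores constant steps and the rate $N^{-1/2}$. Common solutions with a fixed point problem are obtained weakly by Corollary 3.2 and strongly by Theorem 3.3(iii).

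We have not determined the exact criterion for nonmonotone step sequences or in a fixed finite dimension, and a factor of two remains in Theorem 3.6. We also do not claim weak convergence of the unanchored Algorithm 3.2 with vanishing steps in infinite dimension.
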